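\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Rm}{\operatorname{Rm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}

\title{A Short Proof of the Stability of Linearly Nearly Euclidean Metrics under the Ricci-DeTurck Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ricci-DeTurck flow carries a small $L^2$-Norm perturbation of a linearly stable and integrable linearly nearly Euclidean metric to a nearby metric of the same kind. The known proofs rest on elliptic or parabolic theory in weighted spaces. In this paper, we prove the theorem from short time existence, interior estimates and the Hardy inequality. The main step solves one Poisson equation to turn each tangent vector of the family of stationary metrics into a conserved quantity of the linearized flow. An energy estimate then gives existence for all time, a linear stability bound, and convergence in the $L^2$-Norm. As in the earlier proofs, the perturbation is also required to be pointwise small. We show that a fixed pointwise bound suffices and that some bound is necessary.
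\end{abstract}

\noindent\textbf{Keywords:} Geometry, Ricci flow, Stability, Asymptotically locally Euclidean manifold, Energy method

\section{Introduction}

Two effects compete when the Ricci flow starts near a stable Ricci-flat metric. Diffusion spreads the perturbation out and makes it disappear. Meanwhile, the solution can slide along the family of neighbouring Ricci-flat metrics, where nothing pulls it back. A proof of stability has to bound the total distance of this sliding. On a manifold with a Euclidean end this is delicate, because the linearized operator has no spectral gap.

Motivated by the training of neural networks, \citet{chcl} study metrics that take the form $\delta+\gamma$ with $\gamma$ decaying at infinity, and call them linearly nearly Euclidean. In geometric analysis they are known as asymptotically locally Euclidean (ALE) metrics. The main theorem of that paper, in its Section 3.3, says that such a metric is dynamically stable in the $L^2$-Norm if it is linearly stable and integrable.

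For Euclidean space, stability is due to \citet{sss} and \citet{kl}. On closed manifolds, \citet{sesum} proved it in the integrable case by repeatedly changing the Ricci-flat reference metric. \citet{dk} proved it on ALE manifolds for $L^2\cap L^\infty$ perturbations. Their work is the closest to ours, and it is the one on which \citet{chcl} rely. It uses Fredholm theory in weighted Sobolev spaces, the decay theory of \citet{bkn}, and the strong positivity theory of \citet{devyver}. Assuming a parallel spinor, \citet{kp} treated $L^p\cap L^\infty$ perturbations for $1<p<n$ by heat kernel estimates and a fixed point argument. More recently, \citet{sw} gave a comparatively simple proof that needs no moving reference metric. They establish a quantitative almost-orthogonality property, deduce stability in weighted H\"older spaces, and then obtain stability and convergence in $L^p$ from further integral estimates. The three papers on ALE stability also contain results that we do not address, such as decay rates or other exponents $p$.

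We keep the outline of \citet{dk}: subtract a moving stationary metric, and bound its speed by the energy dissipation. What we simplify is the analysis needed to carry it out. The paper contributes the following.

\begin{enumerate}
\item We write down the conserved quantities of the linearized flow at every nearby stationary metric (Lemma~\ref{test}). They come from the Lax-Milgram lemma, so they lie in $L^2$ and depend differentiably on the metric by construction. No Fredholm theory or dimension count is needed.
\item We get the decay and the parameter dependence of the stationary metrics from one rescaled interior estimate (Lemma~\ref{family}). We get uniform coercivity from the Rellich theorem (Lemma~\ref{coercive}).
\item We test one Taylor expansion against three tensors. The conserved quantities bound the sliding, the perturbation itself gives the dissipation, and a backward heat flow gives convergence in the $L^2$-Norm (Theorem~\ref{main}). No decay rate in time is used.
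\item We make the pointwise hypothesis precise. The statement in \citet{chcl} mentions only an $L^2$ ball, but its proof begins with a lemma that assumes smallness in the $L^\infty$-Norm. This assumption cannot be dropped (Proposition~\ref{counter}). We need only one fixed bound, which does not shrink with the target neighbourhood.
\end{enumerate}

\section{Ricci-DeTurck Flow}

Let $(\M^n,g_0)$, $n\geq2$, be a connected complete manifold whose curvature is bounded together with each of its derivatives. The connection $\nabla$, the Laplacian $\Delta=-\nabla^*\nabla$, the $L^2$ product $(\cdot,\cdot)$ and the $L^p$-Norms $\|\cdot\|_p$ refer to $g_0$. The letters $C,c$ denote positive constants that depend only on the background data. For $g=g_0+h$, the flow of \citet{deturck} is
\begin{equation}\label{flow}
\partial_t h=\Phi(h):=-2\Ric(g)+\Lie_{W(g)}g,\qquad W(g)^k=g^{ij}\big(\Gamma(g)_{ij}^k-\Gamma(g_0)_{ij}^k\big).
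\end{equation}
We call $g$ stationary if $\Phi(h)=0$. In particular, $g_0$ is stationary exactly when it is Ricci-flat. In that case (Appendix~\ref{geometry}, item 1)
\begin{equation}\label{structure}
\Phi(h)=Lh+\dv\big(P(h)*\nabla h\big)+Q(h)*\nabla h*\nabla h+S(h)*\Rm .
\end{equation}
Here $Lh=\Delta h+2\Rm*h$ is the Lichnerowicz operator, and $P,Q,S$ are universal smooth functions of $h$ with $P(h)=O(|h|)$ and $S(h)=O(|h|^2)$.

\subsection{Short Time Existence}

The stability proof quotes only the following local theory of the flow.

\begin{theorem}[\citealp{shi,simon}]\label{local}
The following holds for every sufficiently small $\eta>0$.

(a) There are $\epsilon_0,T_0>0$ such that each continuous $h_0$ with $\|h_0\|_\infty\leq\epsilon_0$ is the initial value of a continuous solution of (\ref{flow}) on $\M\times[0,T_0]$ with $|h|\leq\eta$. The solution is smooth for $t>0$, and up to $t=0$ if $h_0$ is smooth.

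(b) A smooth solution with $|h|\leq\eta$ on $B(x,\rho)\times(t-\rho^2,t]$ satisfies $|\nabla^jh|\leq C_j\rho^{-j}$ on $B(x,\rho/2)\times[t-\rho^2/2,t]$. The constant $C_j$ depends only on $n$, $j$ and bounds for the quantities $\rho^{2+i}|\nabla^i\Rm|$ on $B(x,\rho)$.
\end{theorem}

We fix $\eta<1/2$, small in terms of $n$, and with it $\epsilon_0$ and $T_0$.

Let $h,\tilde h$ be two solutions as in (b). Their difference $w=h-\tilde h$ solves the linear parabolic system $\partial_tw=\int_0^1\Phi'(\tilde h+sw)w\,ds$. Its principal part is scalar, and (b) bounds its coefficients and their derivatives at scale $\rho$. If $\rho$ is below the injectivity radius at $x$, the linear interior estimate therefore gives
\begin{equation}\label{interior}
\rho^{2j}|\nabla^jw|^2(x,t)\leq C_j\,\rho^{-n-2}\int_{t-\rho^2}^t\int_{B(x,\rho)}|w|^2 .
\end{equation}

\subsection{Breakdown without a Pointwise Bound}

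Rescaling makes any compactly supported perturbation of $\R^n$ small in the $L^2$-Norm, so this norm alone cannot prevent singularities.

\begin{proposition}\label{counter}
Let $(\M,g_0)=(\R^n,\delta)$ and $\epsilon>0$. There is a smooth metric $g$, equal to $\delta$ outside a compact set and with $\|g-\delta\|_2<\epsilon$, from which no solution of (\ref{flow}) exists for all time with $g(t)$, $g(t)^{-1}$ and their derivatives bounded on finite time intervals.
\end{proposition}
\begin{proof}
See Appendix~\ref{counterproof}.
\end{proof}

This explains the hypothesis $\|g-g_0\|_\infty\leq\epsilon_0$ in Theorem~\ref{main}. The proposition plays no part in the proof of that theorem.

\section{Evolution near a Linearly Nearly Euclidean Metric}

We first describe the stationary metrics near $g_0$. We then follow the flow for a short time, and finally for all time.

\subsection{Analysis of the Stationary Metrics}

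\begin{definition}
The metric $g_0$ is linearly nearly Euclidean of order $\tau>0$ if the complement of a compact set is diffeomorphic to $\{x\in\R^n:|x|>R\}/G$, for a finite group $G\subset SO(n)$ acting freely, and in these coordinates $|\partial^j(g_0-\delta)|=O(|x|^{-\tau-j})$ for all $j\geq0$.
\end{definition}

\begin{definition}
The metric $g_0$ is linearly stable if the $L^2$ spectrum of $L$ lies in $(-\infty,0]$. Equivalently, $q(u):=\|\nabla u\|_2^2-2(\Rm*u,u)\geq0$ for all symmetric $2$-tensors $u\in C_c^\infty$.
\end{definition}

In \citet{chcl} and \citet{dk}, integrability means that the nearby stationary metrics form a finite-dimensional smooth manifold through $g_0$, with the projection to $\ker_{L^2}L$ as a chart. We use only the inverse of this chart.

\begin{definition}\label{integrable}
The metric $g_0$ is integrable if $\ker_{L^2}L$ has a finite orthonormal basis $e_1,\dots,e_d$ and there is a $C^2$ map $\sigma$ from a ball around $0\in\R^d$ to $L^2$ such that $\sigma(0)=0$, $(\sigma(a),e_i)=a_i$, and each $g_a:=g_0+\sigma(a)$ is a smooth stationary metric with $|\sigma(a)|\leq\eta$.
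\end{definition}

From now on $g_0$ has these three properties, so it is Ricci-flat. Parameters $a,b\in\R^d$ are small, constants are uniform in them, and an index $a$ on a geometric object refers to $g_a$. We fix a smooth function $r\geq1$ that equals $|x|$ far out on the end. Then $|\Rm|\leq Cr^{-2-\tau}$, and (\ref{interior}) holds with uniform constants for $\rho\leq c\,r(x)$.

We assume $n\geq3$; the flat case $n=2$ is settled at the end of the proof of Theorem~\ref{main}. Let $\dot H$ be the completion of the compactly supported smooth tensors of a given type in the norm $\|\nabla u\|_2$. On $\dot H$, which contains $H^1$, we have the Hardy inequality (Appendix~\ref{geometry}, item 4)
\begin{equation}\label{hardy}
\|u/r\|_2\leq C\|\nabla u\|_2 .
\end{equation}

\begin{lemma}\label{family}
For all $j\geq0$,
\begin{equation}\label{lipschitz}
r^j\big|\nabla^j(\sigma(a)-\sigma(b))\big|\leq C_j\,r^{-n/2}|a-b| .
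\end{equation}
The map $\sigma$ is $C^1$ for the norm $\|k\|_*=\sup(|k|+r|\nabla k|+r^2|\nabla^2k|)$, its partial derivatives are smooth tensors, and $\partial_i\sigma(0)=e_i$. Each $g_a$ is linearly nearly Euclidean of order $\theta=\min(\tau,n/2)$, and $\Ric(g_a)=0$, $W(g_a)=0$.
\end{lemma}
\begin{proof}
Apply (\ref{interior}) with $\rho=c\,r(x)$ to the time-independent solutions $\sigma(a)$ and $\sigma(b)$. Since $\|\sigma(a)-\sigma(b)\|_2\leq C|a-b|$, we get (\ref{lipschitz}). The case $b=0$ gives the order of $g_a$.

By the Arzel\`a-Ascoli theorem, the set of smooth $k$ with $r^j|\nabla^jk|\leq C_jr^{-n/2}$ for all $j$ is compact for $\|\cdot\|_*$. A sequence in this set that converges in $L^2$ thus converges for $\|\cdot\|_*$, to a limit in the set. Applying this first to the difference quotients of $\sigma$ and then to its partial derivatives proves the regularity claims. Differentiating $\Phi(\sigma(a))=0$ and $(\sigma(a),e_j)=a_j$ at $0$ gives $L\partial_i\sigma(0)=0$ and then $\partial_i\sigma(0)=e_i$.

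The last claim follows as in \citet[Proposition 2.6]{dk}. With respect to $g_a$ we have $2\Ric=\Lie_Wg_a$, so the Bianchi identity gives $\Delta W+\Ric(W)=0$. Hence
\[
\Delta|W|^2=2|\nabla W|^2-2\Ric(W,W)\geq-\nabla_W|W|^2 .
\]
Since $W\to0$ at infinity by (\ref{lipschitz}), the maximum principle gives $W=0$, and so $\Ric(g_a)=0$.
\end{proof}

Next we need the decay of the kernel of $L_a$. Decay of this kind is known; see \citet{dk,kp,ks}. We prove the uniform version that we need by the classical method of ruling out the leading terms at infinity.

\begin{lemma}\label{decay}
If $L_a\psi=0$ and $\psi/r\in L^2$, then $\tr_a\psi=0$, $\dv_a\psi=0$ and
\[
|\psi|+r|\nabla\psi|\leq C\,r^{1/4-n}\,\|\psi/r\|_2 .
\]
\end{lemma}
\begin{proof}
Normalize $\|\psi/r\|_2=1$. Interior elliptic estimates on the balls $B(x,c\,r(x))$ give
\begin{equation}\label{rate}
r^j|\nabla^j\psi|\leq C_jr^{-s}\qquad(j\geq0)
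\end{equation}
for $s=n/2-1>0$. They also show that, for any $s$, the case $j=0$ of (\ref{rate}) implies the others. The tensors $\tr_a\psi$ and $\dv_a\psi$ are harmonic (Appendix~\ref{geometry}, item 3) and tend to zero, so they vanish by the maximum principle.

Suppose that (\ref{rate}) holds for $s$, and let $s'\leq s+\theta$ be a non-integer in $(s,n)$. We show that (\ref{rate}) holds for $s'$; finitely many such steps reach $n-1/4$. Lift $\psi$ from the end to $\R^n$ and cut it off near the inner boundary, obtaining $v$. In Euclidean terms,
\[
f:=\partial_k\partial_kv=O\big((1+|x|)^{-s'-2}\big),\qquad \partial_jv_{ij}=O(|x|^{-s'-1}),\qquad v_{ii}=O(|x|^{-s'}).
\]
By the Liouville theorem, $v(x)=\int N(x-y)f(y)\,dy$, where $N=c_n|x|^{2-n}$ is the Newton kernel. On $|y|<|x|/2$, expand $N(x-y)$ and its gradient in $y$, keeping the terms of degree $l<s'+2-n$. The corresponding moments of $f$ converge. For $|x|\geq1$ this gives
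\[
v_{ij}=A_{ij}N+D_{ijk}\partial_kN+E_{ij},\qquad |E|+|x||\partial E|\leq C|x|^{-s'},
\]
where $E$ collects the Taylor remainder, the tails of the moments and the integral over $|y|\geq|x|/2$. The term with $A_{ij}=\int f_{ij}$ is present only if $s'>n-2$, and the term with $D_{ijk}=-\int y_kf_{ij}$ only if $s'>n-1$.

Comparing orders of decay, each term that is present is divergence-free and trace-free. For the first, this says $A_{ij}x_j=0$, so $A=0$. For the second, the divergence condition reads $nD_{ijk}x_jx_k=D_{ijj}|x|^2$, so $D_{ijk}+D_{ikj}=2\xi_i\delta_{jk}$ for some vector $\xi$. Together with $D_{ijk}=D_{jik}$, this forces
\[
D_{ijk}=\xi_i\delta_{jk}+\xi_j\delta_{ik}-\xi_k\delta_{ij}.
\]
The trace condition gives $(2-n)\xi=0$, so $D=0$. Therefore $v=E$, which proves (\ref{rate}) for $s'$.
\end{proof}

For $a\neq0$ the linearization $\Phi'(\sigma(a))$ need not be self-adjoint, so pairing with its kernel need not give conserved quantities. The key step corrects the kernel elements $\partial_i\sigma(a)$ by a Lie derivative. This is the splitting of \citet{be}, carried out in plain $L^2$; a weighted version appears in \citet[Proposition 2.11]{dk}. The corrected tensors lie in $\ker_{L^2}L_a$, the space that \citet{kp} also use to select the reference metric.

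\begin{lemma}\label{test}
There are symmetric $2$-tensors $\phi_a^1,\dots,\phi_a^d$ such that

(i) $a\mapsto\phi_a^i$ is $C^1$ with values in $L^2$, and $\phi_0^i=e_i$;

(ii) $|\phi_a^i|+r|\nabla\phi_a^i|\leq Cr^{1/4-n}$;

(iii) $\big(\Phi'(\sigma(a))u,\phi_a^i\big)=0$ for every $u\in H^2$.
\end{lemma}
\begin{proof}
Put $k=\partial_i\sigma(a)$ and $\beta_a=\dv_a-\frac12d\tr_a$. We solve $\Delta_aX=\beta_ak$ for a $1$-form $X\in\dot H$, in the weak form
\[
\int\langle\nabla^aX,\nabla^aY\rangle_a\,d\mu_a=\int\big\langle k-\tfrac12(\tr_ak)g_a,\nabla^aY\big\rangle_a\,d\mu_a\qquad\text{for all }Y\in\dot H .
\]
Since $\nabla^a-\nabla=g_a^{-1}*\nabla\sigma(a)$, Lemma~\ref{family} and (\ref{hardy}) show that $\nabla^a:\dot H\to L^2$ is a $C^1$ family of bounded operators. Also $k$ is $C^1$ in $a$ with values in $L^2$. So both sides are bounded forms that are $C^1$ in $a$, and at $a=0$ the left side is the inner product of $\dot H$. For small $a$ there is thus a unique solution $X$, and it is $C^1$ in $a$. It is smooth on $\M$ by elliptic regularity. Set
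\[
\psi=k-\Lie_Xg_a ,
\]
which is $C^1$ in $a$ with values in $L^2$.

We now use Appendix~\ref{geometry}, items 2 and 3. First, $\beta_a\psi=\beta_ak-\Delta_aX=0$. Second, the linearized Ricci tensor at $g_a$ vanishes on $k$, which is tangent to Ricci-flat metrics, and on $\Lie_Xg_a$. Hence $L_a\psi=0$, and Lemma~\ref{decay} applies to $\psi$. Define $\phi_a^i$ by the pointwise identity
\[
\langle\,\cdot\,,\phi_a^i\rangle_0\,d\mu_0=\langle\,\cdot\,,\psi\rangle_a\,d\mu_a .
\]
Then (ii) and the first part of (i) hold. At $a=0$ we have $k=e_i$ and $\beta_0e_i=0$ by Lemma~\ref{decay}, so $X=0$ and $\phi_0^i=e_i$.

By density it suffices to prove (iii) for $u\in C_c^\infty$. Since $W(g_a)=0$, linearizing (\ref{flow}) gives $\Phi'(\sigma(a))u=L_au+\Lie_Zg_a$ for a compactly supported $Z$. Both terms are orthogonal to $\psi$ in $L^2(g_a)$, because $L_a\psi=0$ and $\dv_a\psi=0$.
\end{proof}

\subsection{Short Time Estimates in the $L^2$-Norm}

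Below, a solution means a continuous solution of (\ref{flow}) that is smooth for $t>0$ and satisfies $|h|\leq\eta$ and $h(0)\in L^2$.

\begin{lemma}\label{short}
A solution on $[0,T]$ satisfies $\|h(t)\|_2\leq e^{C(t-s)}\|h(s)\|_2$ for $s\leq t$. On $[T_0,T]$ it is $C^1$ with values in $L^2$, and for every $m$,
\begin{equation}\label{smoothing}
\|h(t)\|_{H^m}+\|h(t)\|_{C^m}\leq C_m\|h(t-T_0)\|_2 .
\end{equation}
\end{lemma}
\begin{proof}
For $t>0$ the derivatives of $h$ are bounded by Theorem~\ref{local}(b). For $0<\lambda\leq1$ we may therefore pair (\ref{structure}) with $e^{-\lambda r}h$ and integrate by parts. As $\eta$ is small,
\[
\frac{d}{dt}\int e^{-\lambda r}|h|^2\leq\int e^{-\lambda r}\big(-|\nabla h|^2+C|h||\nabla h|+C|h|^2\big)\leq C\int e^{-\lambda r}|h|^2 .
\]
The weighted integral is continuous at $t=0$ by dominated convergence. Integrating in time and letting $\lambda\to0$ proves the first claim. Now apply (\ref{interior}) with $\tilde h=0$ and a fixed small $\rho$. Its integral and its supremum over $x$ give (\ref{smoothing}). In particular $\partial_th=\Phi(h)$ and $\partial_t^2h=\Phi'(h)\Phi(h)$ are bounded in $L^2$ on $[T_0,T]$, which gives the regularity in time.
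\end{proof}

\subsection{Stability for All Time in the $L^2$-Norm}

\begin{lemma}\label{coercive}
There is $c>0$ such that $q(u)\geq c\|\nabla u\|_2^2$ whenever $a$ is small, $u\in H^1$, and $(u,\phi_a^i)=0$ for all $i$.
\end{lemma}
\begin{proof}
By linear stability and (\ref{hardy}), $q$ is a bounded nonnegative form on $\dot H$. If the claim fails, there are $a_j\to0$ and $u_j$ with $(u_j,\phi_{a_j}^i)=0$, $\|\nabla u_j\|_2=1$ and $q(u_j)\to0$. Pass to a weak limit $u$ in $\dot H$. The Rellich theorem and the tail bound $\int_{r>R}|\Rm||u_j|^2\leq CR^{-\tau}$ give
\[
2(\Rm*u,u)=\lim_j2(\Rm*u_j,u_j)=1\geq\|\nabla u\|_2^2 .
\]
So $u\neq0$ and $u$ minimizes $q$. Thus $Lu=0$, and $u\in\ker_{L^2}L$ by Lemma~\ref{decay}.

Since $r^{5/4-n}\in L^2$, Lemma~\ref{test}(i) and (ii) give $r\phi_{a_j}^i\to re_i$ in $L^2$. Also $u_j/r\to u/r$ weakly in $L^2$. Hence $(u,e_i)=0$ for all $i$, so $u=0$, a contradiction.
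\end{proof}

\begin{lemma}\label{taylor}
Let $h=\sigma(a)+u$ be smooth, with $|h|\leq\eta$, $u\in H^2$ and $\nabla u$ bounded. For all $z\in H^1\cap L^\infty$,
\begin{align}
|(\Phi(h),\phi_a^i)|&\leq C\|\nabla u\|_2^2,\label{quadratic}\\
|(\Phi(h)-Lu,z)|&\leq C\big(|a|+\|u\|_\infty\big)\|\nabla u\|_2\|\nabla z\|_2+C\|\nabla u\|_2^2\|z\|_\infty.\label{weak}
\end{align}
\end{lemma}
\begin{proof}
Write $\sigma=\sigma(a)$ and $[u]=|\nabla u|+|u|/r$. We have $\Phi(\sigma)=0$, $|\sigma|+r|\nabla\sigma|\leq C|a|$ and $|\Rm|\leq Cr^{-2}$. Taylor's formula, applied to the three nonlinear terms of (\ref{structure}), yields
\begin{align*}
\Phi(h)&=\Phi'(\sigma)u+\dv R_1+R_0, & &|R_1|\leq C|u|[u],\quad |R_0|\leq C[u]^2,\\
\Phi'(\sigma)u&=Lu+\dv E_1+E_0, & &|E_1|+r|E_0|\leq C|a|[u].
\end{align*}
Pair the first line with $\phi_a^i$. The linear term vanishes by Lemma~\ref{test}(iii), and after integration by parts the rest is at most $C\int[u]^2(r|\nabla\phi_a^i|+|\phi_a^i|)$. Lemma~\ref{test}(ii) and (\ref{hardy}) give (\ref{quadratic}). For (\ref{weak}), pair both lines with $z$, integrate by parts, and apply (\ref{hardy}) to $u$ and $z$.
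\end{proof}

The two differential inequalities on which \citet{dk} base their proof now follow directly.

\begin{corollary}\label{energy}
There are $\epsilon_*>0$ and $C_*\geq1$, independent of $T$, with the following property. If a solution satisfies $\|h\|_2+\|h\|_\infty\leq\epsilon_*$ on $[T_0,T]$, then on this interval $h=\sigma(a)+u$, where $a=a(h)$ is a $C^1$ function of $h\in L^2$ with $|a|\leq C\|h\|_2$, and
\begin{equation}\label{two}
|\dot a|\leq C\|\nabla u\|_2^2,\qquad \frac{d}{dt}\|u\|_2^2\leq-c\|\nabla u\|_2^2 .
\end{equation}
Moreover, $\|h(t)\|_2\leq C_*\|h(T_0)\|_2$ on $[T_0,T]$.
\end{corollary}
\begin{proof}
The map $J^i(a,h)=(h-\sigma(a),\phi_a^i)$ is $C^1$ near the origin of $\R^d\times L^2$, with $J(0,0)=0$ and $\partial_aJ(0,0)=-\mathrm{Id}$. The implicit function theorem gives $a(h)$ with $J(a(h),h)=0$ and $|a(h)|\leq C\|h\|_2$. Hence $\|u\|_2\leq C\|h\|_2$, and $\|u\|_\infty\leq C\epsilon_*$ by (\ref{lipschitz}). Lemmas~\ref{family} and~\ref{short} show that $u$ is regular enough for Lemma~\ref{taylor}.

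Differentiating $J=0$ in time gives $|\dot a|\leq C\max_i|(\Phi(h),\phi_a^i)|$, so (\ref{quadratic}) proves the first inequality. Next, $\partial_tu=\Phi(h)-\sigma'(a)\dot a$. Taking $z=u$ in (\ref{weak}), we obtain
\[
\frac12\frac{d}{dt}\|u\|_2^2\leq-q(u)+C\big(|a|+\|u\|_\infty+\|u\|_2\big)\|\nabla u\|_2^2 .
\]
For small $\epsilon_*$, Lemma~\ref{coercive} proves the second inequality. Integrating (\ref{two}) gives $\|u(t)\|_2\leq\|u(T_0)\|_2$ and $|a(t)|\leq|a(T_0)|+C\|u(T_0)\|_2^2$, and the last claim follows.
\end{proof}

\begin{theorem}\label{main}
Let $(\M^n,g_0)$ be linearly nearly Euclidean, linearly stable and integrable, and let $\epsilon_0$ be the constant fixed after Theorem~\ref{local}. For each $\epsilon_1>0$ there is $\epsilon_2>0$ with the following property. If $g$ is a continuous metric with $\|g-g_0\|_\infty\leq\epsilon_0$ and $\|g-g_0\|_2<\epsilon_2$, then a complete Ricci-DeTurck flow $g(t)$ with $g(0)=g$ exists for all $t\geq0$. It converges in the $L^2$-Norm and in every $C^m$-Norm to a Ricci-flat linearly nearly Euclidean metric $g(\infty)$, and
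\[
\sup_{0\leq t\leq\infty}\|g(t)-g_0\|_2+\|g(\infty)-g_0\|_\infty\leq C\|g-g_0\|_2<\epsilon_1 .
\]
\end{theorem}
\begin{proof}
\emph{Existence.} Let $\epsilon=\|g-g_0\|_2$ and $\Lambda=C_*e^{CT_0}$, with $C$ as in Lemma~\ref{short}. We show by induction on $j\geq1$ that a solution exists on $[0,jT_0]$ with $\|h\|_2\leq\Lambda\epsilon$. For $j=1$ this follows from Theorem~\ref{local}(a) and Lemma~\ref{short}.

Assume it for $j$. By (\ref{smoothing}), $\|h(jT_0)\|_\infty\leq C\Lambda\epsilon\leq\epsilon_0$, so Theorem~\ref{local}(a) continues the solution smoothly up to $(j+1)T_0$. By (\ref{smoothing}) again, $\|h\|_2+\|h\|_\infty\leq C\Lambda\epsilon\leq\epsilon_*$ on $[T_0,(j+1)T_0]$. Both smallness conditions hold once $\epsilon_2$ is small, independently of $j$. Corollary~\ref{energy} then gives $\|h\|_2\leq C_*\|h(T_0)\|_2\leq\Lambda\epsilon$ on this interval, which closes the induction. The metrics $g(t)$ are complete because $|h|\leq\eta$.

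\emph{The limit.} Now (\ref{two}) holds on $[T_0,\infty)$. Thus
\[
I(T):=\int_T^\infty\|\nabla u\|_2^2\,dt
\]
is finite and tends to zero, and $\dot a$ is integrable. So $a(t)$ has a limit $a_\infty$ with $|a_\infty|\leq C\epsilon$. By Lemma~\ref{family}, the metric $g(\infty):=g_0+\sigma(a_\infty)$ is Ricci-flat and linearly nearly Euclidean, and it lies within $C\epsilon$ of $g_0$ in $L^2$ and in $L^\infty$. We decrease $\epsilon_2$ so that $C\epsilon_2\leq\epsilon_1$.

\emph{Convergence.} It remains to show that $\|u(t)\|_2\to0$. We test against a backward heat flow, a device familiar from energy decay for the Navier-Stokes equations \citep{masuda}. By (\ref{weak}), (\ref{two}) and the bound $|(\Rm*u,z)|\leq C\|\nabla u\|_2\|\nabla z\|_2$, which follows from (\ref{hardy}),
\[
|(\partial_tu-\Delta u,z)|\leq C\|\nabla u\|_2\|\nabla z\|_2+C\|\nabla u\|_2^2\big(\|z\|_2+\|z\|_\infty\big).
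\]
For $T_0\leq T<T'$, take $z(t)=e^{(T'-t)\Delta}u(T')$. By Appendix~\ref{geometry}, item 5, the quantities $\|z\|_2$, $\|z\|_\infty$ and $\int_T^{T'}\|\nabla z\|_2^2\,dt$ are bounded independently of $T$ and $T'$. Since $\frac{d}{dt}(u,z)=(\partial_tu-\Delta u,z)$, integration over $[T,T']$ gives
\[
\|u(T')\|_2^2\leq C\big\|e^{(T'-T)\Delta}u(T)\big\|_2+C\,I(T)^{1/2}+C\,I(T).
\]
The first term tends to zero as $T'\to\infty$, and the other two as $T\to\infty$. Hence $g(t)\to g(\infty)$ in $L^2$. Interpolation with the uniform bounds (\ref{smoothing}) gives convergence in every $C^m$.

\emph{Dimension two.} Here the Ricci-flat metric $g_0$ is flat, so $L=\Delta$, $d=0$ and $u=h$. Lemma~\ref{coercive} is trivial, (\ref{quadratic}) is empty, and (\ref{weak}) follows at once from (\ref{structure}). The Hardy inequality and Lemmas~\ref{decay} and~\ref{test} are not needed, and the rest of the argument is unchanged.
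\end{proof}

\section{Conclusion}

We have proved the $L^2$-Norm stability of linearly stable and integrable linearly nearly Euclidean metrics, in every dimension $n\geq2$ and for every order $\tau>0$, inside a fixed pointwise neighbourhood. Integrability and one Poisson equation supply the conserved quantities of the linearized flow. Because of them, the solution slides along the stationary metrics no faster than a constant times its rate of energy loss, and so the total sliding is bounded by the initial energy.

\appendix

\section{Standard Facts from Differential Geometry}\label{geometry}

Vector fields and $1$-forms are identified by the metric in use.

\begin{enumerate}
\item With $g=g_0+h$ and $R$ the curvature of $g_0$, Lemma 2.1 of \citet{shi} reads
\[
\Phi(h)_{ij}=g^{kl}\nabla_k\nabla_lh_{ij}-g^{kl}g_0^{pq}\big(g_{ip}R_{jklq}+g_{jp}R_{iklq}\big)+\big(g^{-1}*g^{-1}*\nabla h*\nabla h\big)_{ij}.
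\]
Up to a term quadratic in $\nabla h$, the first term is $\Delta h+\nabla_k\big((g^{kl}-g_0^{kl})\nabla_lh\big)$. If $\Ric(g_0)=0$, the curvature term is $2\Rm*h+O(|\Rm||h|^2)$, where $(\Rm*h)_{ij}=R_{iklj}h^{kl}$. This gives (\ref{structure}).

\item For any metric, the operator $\beta=\dv-\frac12d\tr$ satisfies $\beta(\Ric)=0$ and $\beta(\Lie_Xg)=\Delta X+\Ric(X)$.

\item At a Ricci-flat metric $g$,
\[
-2\Ric'(k)=Lk-\Lie_{\beta k}g,\qquad \Ric'(\Lie_Xg)=0,\qquad \tr Lk=\Delta\tr k,\qquad \dv Lk=\Delta\dv k .
\]

\item Let $n\geq3$ and let $f$ be a Lipschitz function with compact support. Along each ray of the end, integration by parts gives $(n-2)\int_R^\infty f^2r^{n-3}dr\leq-2\int_R^\infty ff'r^{n-2}dr$. By the Cauchy-Schwarz inequality, the $L^2$-Norm of $f/r$ on the end is at most $C\|\nabla f\|_2$. The Poincar\'e inequality on a connected compact domain overlapping the end extends this bound to $\M$. Taking $f=|u|$ proves (\ref{hardy}).

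\item The heat semigroup $e^{t\Delta}$ on tensors is self-adjoint and contracts $L^2$. By the Kato inequality it also contracts $L^\infty$. The energy identity gives $\int_0^\infty\|\nabla e^{t\Delta}v\|_2^2\,dt\leq\frac12\|v\|_2^2$. On a complete manifold of infinite volume, a harmonic tensor in $L^2$ is parallel and hence zero. The spectral theorem then gives $\|e^{t\Delta}v\|_2\to0$ as $t\to\infty$ for each $v\in L^2$.
\end{enumerate}

\section{Proof for Proposition~\ref{counter}}\label{counterproof}

We use the relation between the Ricci-DeTurck flow and the harmonic map heat flow \citep{hamilton}. For flat initial data it reduces the flow to the heat equation, which need not preserve diffeomorphisms.

Write $x=(z,y)\in\mathbb{C}\times\R^{n-2}$. For $\vartheta\in C_c^\infty(0,\infty)$, the map $F_0(x)=(e^{i\vartheta(|x|)}z,y)$ is a diffeomorphism that equals the identity outside a compact set. Let $p=(4\pi)^{-n/2}e^{-|x|^2/4}$. By symmetry,
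\[
\partial_1(e^{\Delta}F_0)(0)=\int\frac{x_1}{2}\,p\,F_0\,dx=\Big(\int e^{i\vartheta(|x|)}\,\frac{x_1^2}{2}\,p\,dx,\;0\Big).
\]
Let $s:(0,\infty)\to(0,1)$ be the distribution function of $|x|$ under the probability measure $\frac12x_1^2p\,dx$. Choose $\zeta\in C_c^\infty(0,1)$ odd about $1/2$, with $|\zeta|=1$ on a set of measure greater than $1/2$. For $\vartheta=\alpha\,\zeta\circ s$, the last integral equals $\int_0^1\cos(\alpha\zeta)$. This is $1$ at $\alpha=0$ and negative at $\alpha=\pi$. We fix $\alpha$ where it vanishes, so that $e^\Delta F_0$ is not a diffeomorphism.

Suppose that a flow $g(t)$ with the stated bounds starts from $g=(F_0^{-1})^*\delta$ and exists on $[0,1]$. Solving $\partial_tF_t=-W(g(t))\circ F_t$ from $F_0$ gives diffeomorphisms $F_t$ with $F_t-\mathrm{id}$ bounded. Then $F_t^*g(t)$ is a complete Ricci flow of bounded curvature starting at $\delta$. Such flows are determined by their initial data \citep{cz}, so $F_t^*g(t)=\delta$. Since $\Delta_{g(t)}x^k=-W(g(t))^k$, it follows that $\partial_tF_t=\Delta F_t$. Hence $F_1=e^\Delta F_0$, a contradiction.

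Finally, the rescaling $g_{ij}(x/\lambda,t/\lambda^2)$ preserves (\ref{flow}) and multiplies $\|g-\delta\|_2$ by $\lambda^{n/2}$. A small $\lambda$ gives the required metric. \qed

\end{document}
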